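# Decision Trees: Impurity-Based Algorithms Are Optimal at Every Size for Noisy Threshold Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fiat and Pechyony proved that impurity-based algorithms build a smallest exact decision tree for a linear threshold function or a read-once DNF under the uniform distribution. We show that the same algorithms, followed by pruning, are optimal for every budget on size and height. This holds for a much larger class of targets, which includes threshold functions with logistic noise and several families of distributions with dependent attributes.

For uniformly distributed attributes we also bound the number of examples. After $O(s\log n/\epsilon^2)$ examples, pruning to $s$ leaves gives an error within $\epsilon$ of that of the best tree with $s$ leaves. For exact identification of an optimal tree of height $h$ we reduce the dependence on $h$ from $2^{9h}$ to $2^{2h}$, and prove that these algorithms need $\Omega(2^{2h})$ examples.

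## 1 Introduction

CART [8] and C4.5 [15] grow a tree by repeatedly splitting on the variable of largest purity gain, and then prune it. Fiat and Pechyony [11] analyzed the growing phase. They considered both the practical algorithm **DTApproxPG** and its idealization **DTExactPG**, which uses exact probabilities. Their main theorem concerns a linear threshold function (LTF) or a read-once DNF under the uniform distribution. It says that **DTExactPG** builds a tree of minimal size and height among the trees that represent the function exactly.

Such a tree may be exponentially large, and with random labels no tree is exact. The natural goal is then the most accurate tree within a given budget. We show that greedy growth loses nothing with respect to this goal.

Our results hold for *graded* functions and distributions, defined in Section 2. The graded distributions include the following.

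- The attributes are uniform and $\Pr[y=1\mid x]$ is any nondecreasing function of a linear form. This covers LTFs, classification noise, and logistic and probit models.
- The attributes are uniform and $\Pr[y=1\mid x]$ is any nondecreasing function of the number of satisfied terms of a read-once DNF.
- The target is an LTF and the probability of $x$ is any nondecreasing function of its margin.
- The examples follow a naive Bayes model whose attributes are ordered by reliability.

There are at least $2^{2^n/(2n^2)}$ graded boolean functions of $n$ variables, against $2^{O(n^2)}$ LTFs and read-once DNFs.

Write $|T|$ for the number of leaves of a tree $T$ and $h(T)$ for its height. Let $\mathrm{err}(T)=\Pr[T(x)\ne y]$, and let $\mathrm{opt}_s$ be the least error of a tree with at most $s$ leaves. For $\kappa\in[0,1]$ put
$$\mathrm{err}_\kappa(T)=\kappa\Pr[T(x)=0,\,y=1]+(1-\kappa)\Pr[T(x)=1,\,y=0].$$
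The following theorems hold for every strictly concave impurity function and every way of breaking ties.

**Theorem 1** *Let $G$ be the tree built by **DTExactPG** on a graded distribution. For every decision tree $T$ and every $\kappa\in[0,1]$, some pruning $P$ of $G$ satisfies*
$$|P|\le |T|,\qquad h(P)\le h(T),\qquad \mathrm{err}_\kappa(P)\le \mathrm{err}_\kappa(T).$$

The main theorem of [11] is the case where $T$ has error zero and $\kappa=1/2$. Indeed, both classes occur at every inner node of $G$, so in that case $P=G$. Theorem 1 also shows that cost-complexity pruning of $G$ minimizes $\mathrm{err}(T)+\lambda|T|$ over *all* trees, for every $\lambda\ge0$. Likewise, the top $d$ levels of $G$ with majority labels form a most accurate tree of height at most $d$.

The next theorem applies to any number of examples and to arbitrary labels. For pruned trees, it answers the question in [11] about samples too small for exact identification.

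**Theorem 2** *Let $x$ be uniform, and let $\eta(x)=\Pr[y=1\mid x]$ be arbitrary. Let $\alpha=\mathbb E|\eta-\eta^*|$ for some graded function $\eta^*$ with values in $[0,1]$. Run **DTApproxPG** on $m$ examples. Among the prunings of its output with at most $s$ leaves, let $P_s$ have the least error on those same examples. With probability at least $1-\delta$, for all $s\ge1$,*
$$\mathrm{err}(P_s)\le \mathrm{opt}_s+O\left(\sqrt{\frac{s\ln(2n/\delta)}{m}}+\alpha\log\frac{2s}{\alpha}\right).$$

The implied constant is absolute, and the last term is read as zero when $\alpha=0$. The grown tree has at most $mn$ inner nodes, so dynamic programming [6] finds $P_s$ in polynomial time. No learner can improve the rate $\sqrt{s/m}$ by more than logarithmic factors (Lemma 8).

**Theorem 3** *Let $x$ be uniform. Let $f$ be a graded boolean function, and let $h$ be the minimal height of a tree representing it.*

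1. *Suppose that labels are flipped independently with probability $\rho<1/2$, and that $m\ge 441\cdot 4^h(1-2\rho)^{-2}\ln(12n/\delta)$. Run **DTApproxPG** to depth $h$, label the leaves by majority, and repeatedly merge sibling leaves with equal labels. With probability at least $1-\delta$, the result represents $f$ and has minimal size and height. If $\rho=0$, the same holds for the unmodified algorithm.*
2. *There is an absolute constant $c>0$ such that for every large $h$, some LTF with $n=h$ variables and minimal height $h$ has the following property. Given $m\le c\,4^h$ noise-free examples, **DTApproxPG** fails with probability at least $1/10$ to output a smallest tree representing it.*

The bound stated in [11] is $O(2^{9h}\ln^2\frac1\delta)$, and the noisy case there requires a separate statistical query algorithm. That bound omits the dependence on $n$, but $\Omega(\log n)$ examples are necessary already for $h=1$.

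| Work | Algorithm | Error | Leaves | Resources |
|---|---|---|---|---|
| [11] | greedy | $0$ | minimal | $O(2^{9h}\ln^2\frac1\delta)$ examples |
| [5] | greedy | $\mathrm{opt}_s+\epsilon$ | $s^{\tilde O((\log s)/\epsilon^2)}$ | exact gains |
| [3] | search | $\mathrm{opt}_s+\epsilon$ | $s$ | time $\tilde O(n^2)(s/\epsilon)^{O(\log((\log s)/\epsilon))}$ |
| Theorem 1 | greedy, pruned | $\mathrm{opt}_s$ | $s$ | exact gains |
| Theorem 2 | greedy, pruned | $\mathrm{opt}_s+\epsilon$ | $s$ | $O(\frac{s}{\epsilon^2}\ln\frac n\delta)$ examples, polynomial time |
| Theorem 3 | greedy | $0$ | minimal | $O(2^{2h}\ln\frac n\delta)$ examples |

**Fig. 1.** Guarantees for noise-free LTFs under the uniform distribution. Those of [3] and [5] hold for all monotone functions.

### 1.1 Previous Work

Apart from [11], the closest work is that of Brutzkus, Daniely and Malach [9]. Using exact probabilities, they proved that a variant of ID3 is optimal at every size in two settings: conjunctions under product distributions, and two-term read-once DNFs under the uniform distribution. Their variant needs no pruning. Li, Wu and Yang [14] showed that testing variables by decreasing weight minimizes the average depth of an exact tree for an LTF.

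Kearns and Mansour [13] analyzed impurity-based algorithms as boosting algorithms. Blanc, Lange and Tan [4] gave a superpolynomial lower bound on the size of greedy trees for monotone targets, and refuted a conjecture of [11]. In particular, Theorem 1 cannot extend to all monotone functions. For that class, quasipolynomial size bounds appear in [4,5] and noise tolerance in [2]. Soltani Moakhar *et al.* [16] bound the size of influence-based trees under general product distributions.

Blanc, Lange, Qiao and Tan [3] reach error $\mathrm{opt}_s+\epsilon$ with $s$ leaves for monotone targets. They search over several candidate splits at each node, and their time bound is superpolynomial. Tan, Klusowski and Balasubramanian [17] study when CART estimates a sparse regression function on the cube consistently. Their results concern estimation error rather than optimality at a fixed size.

Our starting point is the exchange of two adjacent tests, taken from [11]. We extend it to trees that make errors, by a step in the spirit of combinatorial shifting [12]. Conditions (i) and (ii) below are the real-valued form of the classical *regular* functions [10]. Our comparison of purity gains is an instance of Blackwell's comparison of experiments [1].

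### 1.2 Structure of the Paper

Section 2 contains the definitions. Section 3 shows how to rebuild an arbitrary tree as a pruning of a prescribed one. Sections 4, 5 and 6 treat Theorems 1, 2 and 3. Section 7 lists open problems. Technical proofs are in the appendices.

## 2 Background

An *example* is a random pair $(x,y)\in\{0,1\}^n\times\{0,1\}$. Put $\chi_k=2x_k-1$. We write $\mathbb E$ for expectation over an example and $\hat{\mathbb E}$ for the average over $m$ independent examples. For $0<p<1$, let $\mu_p$ be the product distribution with $\Pr[x_k=1]=p$ for all $k$, and let $\mathbb E_p$ denote expectation under it.

We may assume that no tree tests a variable twice on a path. We identify a node $v$ with the subcube of inputs reaching it. Its indicator is $1_v$, and $X_v$ is the set of indices not tested above it. A tree is *complete* if every path tests all variables. A *pruning* is obtained by replacing some subtrees with leaves and labelling all leaves arbitrarily. We write $T'\preceq T$ if $|T'|\le|T|$ and $h(T')\le h(T)$.

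An *impurity function* is a strictly concave $\phi:[0,1]\to\mathbb R$, such as the Gini index, the entropy, or $2\sqrt{q(1-q)}$. The *purity gain* of $x_k$ at $v$ is
$$\mathrm{PG}(v,k)=\phi(\Pr[y=1\mid v])-\sum_{b\in\{0,1\}}\Pr[x_k=b\mid v]\,\phi(\Pr[y=1\mid v,x_k=b]).$$
Strict concavity is needed. With $\phi(q)=\min(q,1-q)$ and target $x_1x_2x_3$, relevant and irrelevant variables all have gain zero at the root.

**DTExactPG** makes $v$ a leaf with the majority label if at most one class has positive probability at $v$, or if $X_v=\emptyset$. Otherwise it splits on some $k\in X_v$ of maximal gain and recurses. **DTApproxPG** is the same algorithm applied to the empirical distribution.

A *list* is a sequence $t=(t_1,\dots,t_r)$, $r\ge0$, of disjoint nonempty sets of indices, called *terms*, with $|t_1|\le\dots\le|t_r|$. Put $z_k=\prod_{i\in t_k}x_i$. A real function $g$ is *graded by $t$* if $g(x)=F(z_1,\dots,z_r)$, where

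- (i) $F$ is nondecreasing;
- (ii) for $k<l$, changing $(z_k,z_l)$ from $(0,1)$ to $(1,0)$ never decreases $F$;
- (iii) this change leaves $F$ unchanged if $|t_k|\ge2$.

The functions graded by a fixed list form a convex cone containing all constants. A function is *graded* if it is graded by some list after some variables are complemented.

A distribution of examples is *graded* if, after some variables are complemented, there are $p$ and $t$ such that both $g_1$ and $-g_0$ are graded by $t$, where
$$g_b(x)=\Pr[x,\,y=b]/\mu_p(x).$$
Complementing variables does not affect the algorithms, so in the proofs we assume that it has been done.

**Example 1.** Let $\ell$ be nondecreasing. Then $\ell(\sum w_ix_i)$ is graded: make the weights nonnegative and list the singletons by decreasing weight. The function $\ell(\sum z_k)$ is graded too, and so is every read-once DNF. If $x$ is uniform and $\eta(x)=\Pr[y=1\mid x]$ is graded, then the distribution is graded, since $g_1=\eta$ and $-g_0=\eta-1$.

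**Example 2.** Let $y=1$ exactly when $w\cdot x>\theta$, and let $\Pr[x]$ be a nondecreasing function of $|w\cdot x-\theta|$. With $p=1/2$, both $g_1$ and $-g_0$ are nondecreasing functions of $w\cdot x$.

**Example 3.** Let the attributes be independent given $y$, with $a_k=\Pr[x_k=1\mid y=1]$ and $b_k=\Pr[x_k=1\mid y=0]$. Suppose that $1>a_1\ge\dots\ge a_n\ge b_n\ge\dots\ge b_1>0$. With $p=a_n$ we have $g_1\propto e^{w\cdot x}$ and $g_0\propto e^{-w'\cdot x}$, where $w$ and $w'$ have nonnegative, nonincreasing entries. So the distribution is graded.

## 3 Rebuilding Decision Trees for Graded Functions

Fix $p$ and a list $t$. If $t$ is nonempty, call an index *leading* if it lies in $t_1$, or in a term $t_k$ with $|t_k|=|t_1|\ge2$. Appendix A proves the first two lemmata.

**Lemma 1** *For every index $j$ and bit $b$ there is a list $t'$ that grades the restriction $g_{x_j=b}$ of every $g$ graded by $t$. If $t$ is nonempty and $j$ is not leading, then $t'_1=t_1$.*

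**Lemma 2** *Let $i\in t_1$ and $j\ne i$. There is an involution $\sigma$ of the coordinates, exchanging $i$ and $j$, such that every $g$ graded by $t$ satisfies:*

1. *$g(x)\ge g(\sigma x)$ whenever $x_i=1$ and $x_j=0$.*
2. *$\mathbb E_p[(g-g\circ\sigma)_+]\le \frac1{1-p}\,\mathbb E_p[g\cdot(x_i-x_j)]$.*
3. *$g\circ\sigma=g$ if $j$ is leading.*

Part 2 and monotonicity give, for $i\in t_1$ and every $j$,
$$\mathbb E_p[g\,x_i]\ \ge\ \mathbb E_p[g\,x_j]\ \ge\ p\,\mathbb E_p[g].\tag{1}$$

Now let $\nu$ be graded by $t$, and define the *value* of a tree as $V(T)=\mathbb E_p[T\nu]$. Minimizing the error will amount to maximizing the value for a suitable $\nu$.

**Lemma 3** *Let $i\in t_1$. For every tree $T$ there is a tree $T'\preceq T$ with $V(T')\ge V(T)$ that is either a leaf or has $x_i$ at its root.*

**Proof** We use induction on $n$. There is nothing to prove unless the root of $T$ tests some $x_j$ with $j\ne i$. Take $\sigma$ from Lemma 2. If $j$ is leading, rename the variables of $T$ by $\sigma$. This puts $x_i$ at the root and preserves the value.

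Otherwise, let $T_0,T_1$ be the subtrees of the root, and let $\nu_0,\nu_1$ be the corresponding restrictions of $\nu$. Then
$$V(T)=(1-p)\,\mathbb E_p[T_0\nu_0]+p\,\mathbb E_p[T_1\nu_1],\qquad \nu_0\le\nu_1 .$$
By Lemma 1, both restrictions are graded by lists that begin with $t_1$. By induction we may therefore assume that each $T_b$ is a leaf or has $x_i$ at its root. At least one of the following cases applies.

*Case A: neither subtree is a leaf.* Exchange the order of the tests $x_j$ and $x_i$. The size, the height and the computed function are unchanged.

*Case B: $T_1$ is the leaf 0, or $T_0$ is the leaf 1.* Here we discard the test $x_j$.

Suppose that $T_1=0$. If $\mathbb E_p[T_0\nu_0]\le0$, the single leaf 0 is at least as good as $T$. Otherwise $\mathbb E_p[T_0\nu_1]>0$, so $V(T_0)=V(T)+p\,\mathbb E_p[T_0\nu_1]>V(T)$, and we take $T'=T_0$.

Suppose that $T_0=1$. If $\mathbb E_p[(1-T_1)\nu_1]\ge0$, the single leaf 1 is at least as good as $T$. Otherwise $\mathbb E_p[(1-T_1)\nu_0]<0$, so $V(T_1)>V(T)$, and we take $T'=T_1$.

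*Case C: $T_1$ is the leaf 1, or $T_0$ is the leaf 0.* Define $T'(x)=T(x)$ if $x_i=x_j$, and $T'(x)=T(\sigma x)$ otherwise. This function is computed by a tree with the shape of $T$ and with root $x_i$. To obtain it, exchange the names $x_i$ and $x_j$. If the root has an inner son, also rename by $\sigma$ the variables in the subtree of that son on which $x_i\ne x_j$.

Pairing $x$ with $\sigma x$ gives
$$V(T')-V(T)=\mathbb E_p\big[x_i(1-x_j)\,(T\circ\sigma-T)\,(\nu-\nu\circ\sigma)\big].$$
When $x_i=1$ and $x_j=0$, we have $T(\sigma x)=T_1(\sigma x)\ge T_0(x)=T(x)$ by the assumption of this case. We also have $\nu(x)\ge\nu(\sigma x)$ by Lemma 2. Hence $V(T')\ge V(T)$. $\square$

For an inner node $v$ testing $x_j$, define its *regret* as
$$\gamma(v)=\max_{k\in X_v}\mathbb E_p[1_v\,\nu\cdot(x_k-x_j)].$$
The next lemma shows that a wrong split costs at most a fixed multiple of its regret, however large the tree below it is.

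**Lemma 4** *Let $H$ be any complete tree. For every tree $T$ there is a pruning $P\preceq T$ of $H$ with*
$$V(P)\ge V(T)-\frac1{1-p}\sum_{v\text{ inner in }P}\gamma(v).$$

**Proof** We use induction on $n$. If $t$ is empty, then $\nu$ is constant and a single leaf has maximal value. Otherwise take $i\in t_1$ and the tree $T'$ of Lemma 3. If $T'$ is a leaf, we are done.

Let $x_j$ be the variable at the root of $H$. If $j\neq i$, rename the variables of $T'$ by $\sigma$. By Lemma 2 the value drops by
$$\mathbb E_p[T'\cdot(\nu-\nu\circ\sigma)]\le \mathbb E_p[(\nu-\nu\circ\sigma)_+]\le\gamma(\mathrm{root})/(1-p).$$
The two trees now have the same root. By Lemma 1, the inductive hypothesis applies to their 0-subtrees with $\nu_{x_j=0}$ and to their 1-subtrees with $\nu_{x_j=1}$. Add the two resulting inequalities with weights $1-p$ and $p$. These weights turn regrets within the subtrees into regrets in $H$. $\square$

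## 4 Exact Purity Gain Is Optimal at Every Size

At a node $v$ where both classes occur, put $a_k=\Pr[x_k=1\mid v,y=1]$ and $b_k=\Pr[x_k=1\mid v,y=0]$. The gain depends on $k$ only through $(a_k,b_k)$. The next lemma, proved in Appendix B, holds for every distribution, including the empirical one.

**Lemma 5** *Suppose that both classes occur at $v$.*

1. *If $a_i\ge a_j\ge b_j\ge b_i$ and $(a_i,b_i)\ne(a_j,b_j)$, then $\mathrm{PG}(v,i)>\mathrm{PG}(v,j)$.*
2. *If $\mathrm{PG}(v,j)\ge\mathrm{PG}(v,i)$, then*
$$|\mathbb E[1_vy\chi_i]|\le|\mathbb E[1_vy\chi_j]|+2|\mathbb E[1_v\chi_i]|+2|\mathbb E[1_v\chi_j]|.\tag{2}$$

If at most one class occurs at $v$, then (2) holds trivially for all $i$ and $j$.

**Proof (of Theorem 1)** The function $\nu=\kappa g_1-(1-\kappa)g_0$ is graded by $t$, and
$$\mathrm{err}_\kappa(T)=\kappa\Pr[y=1]-V(T).$$

We first show that every inner node $v$ of $G$ has regret zero. By Lemma 1, the restrictions of $g_1$ and $-g_0$ to $v$ are graded by a common list. If this list is empty, then $\nu$ is constant on $v$ and $\gamma(v)=0$. Otherwise let $i$ lie in its first term. Applying (1) to the two restrictions gives
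$$a_i\ge a_k\ge p\ge b_k\ge b_i\qquad(k\in X_v).$$
By Lemma 5, the variables of maximal gain are exactly the $x_j$ with $(a_j,b_j)=(a_i,b_i)$. For these, $\mathbb E_p[1_v\nu x_j]=\mathbb E_p[1_v\nu x_i]$, which is maximal by (1). So $\gamma(v)=0$.

Extend $G$ to a complete tree $H$, choosing a variable of regret zero at every new inner node. Lemma 4 gives a pruning $P'\preceq T$ of $H$ with $\mathrm{err}_\kappa(P')\le\mathrm{err}_\kappa(T)$. If $P'$ continues below a leaf of $G$, then at most one class occurs at that leaf. Cut $P'$ there and use that class as the label. This does not increase the error, and the result is the required pruning of $G$. $\square$

## 5 Approximate Purity Gain with Few Examples

In this section $x$ is uniform, $p=1/2$ and $\nu=2\eta^*-1$. Let $H$ be any complete extension of the tree built by **DTApproxPG**. With few examples the algorithm may choose wrong variables, so we bound its total regret.

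Call $1_v\chi_k$ and $1_vy\chi_k$, for $k\in X_v$, the *statistics* of $v$. Let $\Delta(v)$ be the maximum of $|\hat{\mathbb E}\psi-\mathbb E\psi|$ over these statistics $\psi$. Put $\alpha_v=\mathbb E[1_v|\eta-\eta^*|]$.

**Lemma 6** *Every inner node $v$ of $H$ satisfies $\gamma(v)\le\Pr[v]$ and $\gamma(v)\le6\Delta(v)+2\alpha_v$.*

**Proof** Put $c_k=\mathbb E[1_v\eta^*\chi_k]$ for $k\in X_v$. Since $\eta^*$ is nondecreasing, $0\le c_k\le\Pr[v]$. If $v$ tests $x_j$ and $c_i$ is maximal, then $\gamma(v)=c_i-c_j$. This gives the first bound. For the second, apply (2) to the empirical distribution and use $\mathbb E[1_v\chi_k]=0$:
$$c_i-\alpha_v-\Delta(v)\le|\hat{\mathbb E}[1_vy\chi_i]|\le|\hat{\mathbb E}[1_vy\chi_j]|+4\Delta(v)\le c_j+\alpha_v+5\Delta(v).\qquad\square$$

Put $L=\ln(8n/\delta)$ and $\epsilon_s=\sqrt{sL/m}$. The next lemma is proved in Appendix C.1, by treating each level of a tree as a whole.

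**Lemma 7** *With probability at least $1-2\delta$, the following holds for every $s$ with $\epsilon_s\le1$ and every tree with at most $s$ leaves. The sum of $\Delta(v)$ over its inner nodes of depth at most $\log_2(s/\epsilon_s)$ is at most $27\epsilon_s$.*

**Proof (of Theorem 2)** There are at most $(n+2)^{2s}$ trees with at most $s$ leaves. By Hoeffding's inequality, all of them have empirical error within $2\epsilon_s$ of their true error, except with probability $2(n+2)^{2s}e^{-8sL}\le(\delta/2)^s$. With probability at least $1-3\delta$, this holds for all $s$ together with the conclusion of Lemma 7.

Fix $s$ and put $\tau=\epsilon_s+\alpha$. We may assume $\tau\le1$, since otherwise the bound is trivial. Every tree $T$ satisfies $|\mathrm{err}(T)-(\mathbb E\eta^*-V(T))|\le\alpha$. Applying Lemma 4 to an optimal tree therefore gives a pruning $P$ of $H$ with $|P|\le s$ and
$$\mathrm{err}(P)\le\mathrm{opt}_s+2\alpha+2\sum_{v\text{ inner in }P}\gamma(v).$$

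Each node of depth greater than $\log_2(s/\tau)$ has regret at most $\tau/s$, so these nodes contribute at most $\tau$. The other nodes lie on at most $\log_2(2s/\tau)$ levels, and on each level the $\alpha_v$ sum to at most $\alpha$. By Lemmata 6 and 7,
$$\sum_{v\text{ inner in }P}\gamma(v)\le\tau+162\,\epsilon_s+2\alpha\log_2(2s/\alpha).$$

As in Section 4, cutting $P$ at the leaves of the grown tree does not increase its empirical error. So the empirical error of $P_s$ is at most that of $P$, and $\mathrm{err}(P_s)\le\mathrm{err}(P)+4\epsilon_s$. Replacing $\delta$ by $\delta/3$ completes the proof. $\square$

Appendix C.2 proves a nearly matching lower bound.

**Lemma 8** *Let $s=2^k$ with $1\le k\le n$, and let $m\ge s$. For every learner using $m$ examples with uniform $x$, there is a graded $\eta$ on which its expected error is at least $\mathrm{opt}_s+\sqrt{s/m}\,/(32k^2)$.*

## 6 Noise-Tolerant Exact Identification

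We use the following consequence of Bernstein's inequality [7]. If $|\psi|\le1$, $\mathbb E\psi^2\le w$ and $0<u\le wm$, then
$$\Pr\Big[\hat{\mathbb E}\psi-\mathbb E\psi>3\sqrt{wu/m}\Big]\le e^{-u}.\tag{3}$$

**Proof (of Theorem 3, part 1)** Put $\beta=1-2\rho$ and $\lambda=\beta2^{-h}/7$. Take $\eta^*=\eta=\rho+\beta f$, so that $\alpha=0$ and $\nu=\beta(2f-1)$.

Consider a subcube $v$ that fixes $d\le h$ variables. Apply (3), with both signs, to its statistics and to $1_v(2y-1)$, taking $w=2^{-d}$ and
$$u=m\lambda^22^d/9\ge(d+1)\ln(12n/\delta).$$
For each $d$ there are at most $(6n)^{d+1}$ such events. So, except with probability $\sum_d(\delta/2)^{d+1}\le\delta$, all these averages are within $\lambda$ of their means. In that case every such subcube has $\Delta(v)\le\lambda$. If $f$ is constant on it, then a strict majority of its examples carry the correct label, because $\beta2^{-d}>\lambda$.

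Call a tree *ideal* if **DTExactPG** can build it from the noise-free distribution. By Theorem 1, every ideal tree represents $f$, has minimal size and has height $h$. Suppose that the algorithm has reached a node $v$ along a path of an ideal tree, and that $f$ is not constant on $v$. That ideal tree has leaves of both classes below $v$. Hence $v$ has depth less than $h$ and contains examples with both labels, so the algorithm splits it.

The function $1_vf$ is a sum of indicators of subcubes that fix at most $h$ variables. So every $c_k=\beta\,\mathbb E[1_vf\chi_k]$ is an integer multiple of $\beta2^{-h}$, and the same is true of $\gamma(v)$. Lemma 6 gives $\gamma(v)\le6\lambda<\beta2^{-h}$, and therefore $\gamma(v)=0$.

Under the noise-free distribution, $c_k$ determines $(a_k,b_k)$. Thus all variables of regret zero have the same exact gain, and by the proof of Theorem 1 this gain is maximal. So the split extends the path within an ideal tree.

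By induction, the nodes on which $f$ is not constant are exactly the inner nodes of an ideal tree. If $\rho=0$, the algorithm stops at its leaves with the correct labels. If $\rho>0$, every leaf grown below them has depth at most $h$ and receives the correct label, so merging restores the ideal tree. $\square$

Part 2 is proved in Appendix D.

## 7 Directions for Future Research

1. **Other functions.** Does Theorem 1 hold without condition (iii), so that long terms may have different weights?
2. **Other distributions.** Theorems 2 and 3 assume uniform attributes. How many examples are needed for general graded distributions?
3. **Other losses.** With real-valued leaves and squared loss, is some pruning of the greedy tree still optimal at every size?

## A Proofs of Lemmata from Section 3

### A.1 Proof of Lemma 1

If $j$ lies in no term, keep the list. Otherwise let $j\in t_k$. If $b=0$ or $|t_k|=1$, the restriction fixes $z_k$, and we delete $t_k$. Fixing an argument of $F$ preserves (i)–(iii).

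In the remaining case, remove $j$ from $t_k$ and move this term to the left past the terms that are now strictly longer. All positions involved held terms of length at least 2. By (iii), the reordering does not change $F$, and (i)–(iii) hold for the new list. The first term is altered or passed only if $j$ is leading. $\square$

### A.2 Proof of Lemma 2

Every involution $\sigma$ of the coordinates preserves $\mu_p$. If it exchanges $i$ and $j$, then
$$\mathbb E_p[g\cdot(x_i-x_j)]=\mathbb E_p[(g-g\circ\sigma)\,x_i(1-x_j)].\tag{4}$$

If $j\in t_1$, let $\sigma$ be the transposition of $i$ and $j$. Then $g\circ\sigma=g$, and all claims follow.

If $j$ lies in no term, use the same transposition. Part 1 follows from monotonicity. The function $g-g\circ\sigma$ can be positive only where $x_i=1$ and $x_j=0$, so (4) gives part 2.

Finally, let $j\in t_k$ with $k>1$. Choose $S\subseteq t_k$ with $j\in S$ and $|S|=|t_1|$. Let $\sigma$ exchange $t_1$ with $S$, matching $i$ with $j$, and fix all other coordinates. Let $\zeta$ and $\omega$ be the products of the variables in $S$ and in $t_k\setminus S$, respectively. Showing only arguments $1$ and $k$ of $F$, we have
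$$g-g\circ\sigma=F(z_1,\zeta\omega)-F(\zeta,z_1\omega)=(z_1-\zeta)D,\qquad D=F(1,0)-F(0,\omega).$$
By (i) and (ii), $D\ge0$. Also, $D$ does not depend on the variables in $t_1\cup S$.

If $x_j=0$ then $\zeta=0$, which gives part 1. With $q=p^{|t_1|}$, the left side of part 2 equals $q(1-q)\,\mathbb E_pD$, while (4) equals $q(1-p)\,\mathbb E_pD$. This gives part 2. If $j$ is leading, then $\omega=1$ and $D=0$ by (iii). $\square$

## B Proof of Lemma 5

Condition on $v$, and let $\pi=\Pr[y=1]\in(0,1)$. Put $\Phi(A,B)=(A+B)\,\phi\big(A/(A+B)\big)$, with $\Phi(0,0)=0$. This function is concave on the nonnegative quadrant. The gain of $x_k$ is $\Gamma(a_k,b_k)$, where
$$\Gamma(a,b)=\phi(\pi)-\Phi\big(\pi a,(1-\pi)b\big)-\Phi\big(\pi(1-a),(1-\pi)(1-b)\big).$$
So $\Gamma$ is convex on $[0,1]^2$ and vanishes when $a=b$. By strict concavity of $\phi$, it is positive when $a\ne b$. It follows that $\mathrm{PG}(v,j)<\mathrm{PG}(v,i)$ whenever $a_i\ne b_i$ and
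$$(a_j,b_j)=\theta\,(a_i,b_i)+(1-\theta)(c,c)\quad\text{for some }\theta\in[0,1),\ c\in[0,1].\tag{5}$$

1) The assumptions give $a_i-b_i>a_j-b_j\ge0$. Put $\theta=(a_j-b_j)/(a_i-b_i)$ and
$$c=\frac{a_j-\theta a_i}{1-\theta}=\frac{b_j-\theta b_i}{1-\theta}.$$
Then $b_i\le c\le a_i$, so (5) holds.

2) Put $q_k=\Pr[x_k=1]=\pi a_k+(1-\pi)b_k$ and $e_k=\mathrm{Cov}(x_k,y)=\pi(1-\pi)(a_k-b_k)$. The map $(a,b)\mapsto(q,e)$ is linear and invertible, and it sends $(c,c)$ to $(c,0)$. Also $|e_k|\le q_k(1-q_k)$. Complementing a variable changes neither its gain nor the terms of (2), so we may assume $e_i,e_j\ge0$.

Suppose that $e_i-e_j>|q_i-q_j|$. Put $\theta=e_j/e_i$ and $c=q_i+(q_j-q_i)/(1-\theta)$. Then $|c-q_i|<e_i\le\min(q_i,1-q_i)$, so $c\in[0,1]$ and (5) holds. This contradicts $\mathrm{PG}(v,j)\ge\mathrm{PG}(v,i)$. Hence
$$2e_i\le2e_j+2|q_i-q_j|\le 2e_j+|\mathbb E\chi_i|+|\mathbb E\chi_j|.$$
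Since $\mathbb E[y\chi_k]=2e_k+\pi\,\mathbb E\chi_k$, we obtain $|\mathbb E[y\chi_i]|\le|\mathbb E[y\chi_j]|+2|\mathbb E\chi_i|+2|\mathbb E\chi_j|$. Multiplying by $\Pr[v]$ gives (2). $\square$

## C Proofs of Lemmata from Section 5

### C.1 Proof of Lemma 7

For integers $0\le d<N$, define a family $\Psi_{d,N}$ as follows. Take a tree with at most $N$ inner nodes of depth at most $d$, at least one of which has depth $d$. Choose a statistic and a sign for each inner node of depth $d$, and add up the signed statistics.

Such a function can be encoded by listing these at most $N$ nodes in preorder. For a node of depth less than $d$, record its variable and which of its sons are inner. For a node of depth $d$, record its statistic and sign. Each node has at most $4n$ options and the code is self-delimiting, so $|\Psi_{d,N}|\le(4n)^N$.

Nodes of equal depth are disjoint. So every $\psi\in\Psi_{d,N}$ has $|\psi|\le1$ and $\mathbb E\psi^2\le w$, where $w=\min(1,N2^{-d})$. Apply (3) with $u=NL$ to every pair $(d,N)$ with $NL\le wm$. Except with probability $\sum_{N\ge1}N(\delta/2)^N\le2\delta$, all these pairs satisfy
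$$\hat{\mathbb E}\psi-\mathbb E\psi\le3\sqrt{wNL/m}\qquad\text{for all }\psi\in\Psi_{d,N}.\tag{6}$$

Now take a tree with at most $s$ leaves, and a depth $d\le\log_2(s/\epsilon_s)$ at which it has an inner node. Put $N=\min(2^{d+1},s)$, so that $N>d$. Then $w=\min(1,s2^{-d})\ge\epsilon_s\ge\epsilon_s^2\ge NL/m$, and (6) applies.

The sum of $\Delta(v)$ over the inner nodes of depth $d$ equals $\hat{\mathbb E}\psi-\mathbb E\psi$ for some $\psi\in\Psi_{d,N}$. Since $wN\le\min(2^{d+1},s^22^{-d})$, the total over these depths is at most
$$3\sqrt{L/m}\,\Big(\sum_{2^d\le s}2^{(d+1)/2}+\sum_{2^d>s}s\,2^{-d/2}\Big)\le27\sqrt{sL/m}.\qquad\square$$

### C.2 Proof of Lemma 8

We use Assouad's method [18]. The form $W(x)=\sum_{i\le k}(k+1-i)x_i$ takes at most $2k^2$ values. So it has a level set $\Lambda\subseteq\{0,1\}^k$ with at least $s/(2k^2)$ points. Put $\lambda=\frac18\sqrt{s/m}$. Let $\eta=\frac12+\lambda$ above this level and $\eta=\frac12-\lambda$ below it. At each point of $\Lambda$, choose one of these two values independently and uniformly.

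Raising a bit, or moving a 1 to an earlier position, either increases $W$ strictly or leaves $x_1,\dots,x_k$ unchanged. So every such $\eta$ is graded by the list of singletons. (With $k=n$ and values 0 and 1, this gives the count of graded functions quoted in Section 1.) Since $\eta$ depends on $k$ variables, $\mathrm{opt}_s$ is the Bayes error.

If two choices of $\eta$ differ at one point of $\Lambda$, the Kullback–Leibler divergence between their sample distributions is at most $18\lambda^2m/s<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Averaged over $\eta$, the learner therefore disagrees with the Bayes classifier with probability at least $1/4$ at every input whose first $k$ bits lie in $\Lambda$. Its average excess error is at least $2\lambda\cdot\frac14\cdot\frac1{2k^2}=\sqrt{s/m}\,/(32k^2)$. $\square$

## D Proof of the Lower Bound in Theorem 3

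Let $n=h\ge5$ and
$$f(x)=\mathrm{MAJ}\big(x_1,\ x_2,\ x_3\wedge(x_4\vee\dots\vee x_h)\big).$$
With $r=h-3$, this is the LTF $2r(x_1+x_2)+rx_3+x_4+\dots+x_h\ge3r+1$.

By the proof of Theorem 1, testing variables by decreasing weight until the function is constant gives minimal size and height, both for $f$ and for its restrictions. For $f$ this tree has $2h$ leaves and height $h$. The smallest tree with root $x_3$ has $3+(2h-2)=2h+1$ leaves. The smallest tree with root $x_k$, $k\ge4$, has $6+(2h-2)$ leaves. So the algorithm fails unless its root tests $x_1$ or $x_2$.

*Case $m\le2^{h/3}$.* A tree representing $f$ has an inner node of depth $h-1$. The algorithm creates such a node only if two examples are at Hamming distance one. This has probability at most $m^2h2^{-h}=o(1)$ as $h\to\infty$.

*Case $2^{h/3}<m\le c\,4^h$.* The function $f$ differs from $\mathrm{MAJ}(x_1,x_2,x_3)$ at exactly two inputs, and it is 0 at both. Let $K$ be the number of examples at these inputs. Then $\mathbb EK=2^{1-h}m\le2\sqrt{cm}$. By Markov's inequality, $K\le c^{1/4}\sqrt m$ except with probability $2c^{1/4}$.

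For $k\le3$, let $U_k$ count the examples whose first three bits have their only zero at position $k$. Let $W_k$ count those whose first three bits have their only one at position $k$. These six counts are exchangeable. The difference of any two is a sum of $m$ independent, identically distributed bounded variables with mean 0 and variance $1/4$.

By the Berry–Esseen theorem, all these differences exceed $c^{1/4}\sqrt m$ in absolute value, except with probability $O(c^{1/4})+o(1)$. This event is symmetric in the six counts. Conditioned on it, with probability exactly $1/9$, $U_3$ is the smallest of the $U_k$ and $W_3$ is the smallest of the $W_k$. So with probability at least $1/9-O(c^{1/4})-o(1)$,
$$U_3+K<U_k\quad\text{and}\quad W_3+K<W_k\qquad(k=1,2).$$

The number of positive examples with $x_k=0$ lies in $[U_k-K,U_k]$. The number of negative examples with $x_k=1$ lies in $[W_k,W_k+K]$. Hence the empirical rates at the root satisfy $\hat a_3>\hat a_k$ and $\hat b_3<\hat b_k$ for $k=1,2$. Moreover, $\hat a_k>\hat b_k$ with probability $1-o(1)$, since these rates converge in probability to $3/4$ and $1/4$.

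By part 1 of Lemma 5, $x_3$ then has strictly larger empirical gain than both $x_1$ and $x_2$, and the algorithm fails. For small $c$ and large $h$, this happens with probability at least $1/10$. $\square$
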